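\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{A sharp extrapolation threshold for second-order convex splitting\\ with truncated conjugate gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order convex splitting for nonconvex optimization is known to converge when each linear subproblem is replaced by a few stationary sweeps started from an extrapolated point. We determine what happens when conjugate gradient (CG) steps are used instead. If the extrapolation parameters stay below $1/2$, any positive number of CG steps gives global convergence for Kurdyka-\L ojasiewicz energies. No error control is needed, and the step size restriction is independent of the stiffness and the dimension. For every parameter in $(1/2,1]$ and every fixed number $s\ge2$ of CG steps, the algorithm can diverge on a strongly convex quadratic. The number of steps that guarantees convergence jumps at $1/2$ from one to the order of the square root of the condition number. For preconditioners that change between iterations, the sharp threshold is $1/3$.
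\end{abstract}

\paragraph{MSCodes.} 65K10, 65F10, 65F08, 65M12, 90C26.

\section{Introduction}

We consider the nonconvex problem
\begin{equation}\label{eq:problem}
\min_{u\in\mathbb R^d}E(u)=\tfrac12\ip{Au}{u}-\ip{b_0}{u}+F(u),
\end{equation}
where $A$ is symmetric positive semidefinite and $f=\nabla F$ is $L$-Lipschitz. In phase-field and graph-based models, $A$ is large and stiff, and $\|A\|$ is much larger than $L$. The second-order backward differentiation formula with an Adams-Bashforth treatment of $f$ asks for the solution $\bar u^{n+1}$ of
\begin{equation}\label{eq:bdf}
\Big(\frac{3}{2\delta t}I+A\Big)\bar u^{n+1}=b_0+\frac{4u^n-u^{n-1}}{2\delta t}-2f(u^n)+f(u^{n-1}).
\end{equation}
Shen and Sun \cite{SS} obtain $u^{n+1}$ from finitely many iterations for \eqref{eq:bdf}, started at
\begin{equation}\label{eq:extrap}
y^n=u^n+\beta_n(u^n-u^{n-1}).
\end{equation}
They prove global convergence for $\beta_n\in[0,1)$ without controlling the inner error. As in \cite{BS}, the inner solver must be a symmetric stationary iteration, so that it amounts to a fixed proximal term $\frac12\|u-y^n\|_M^2$ with $M\succeq0$. This excludes the conjugate gradient method, the standard solver for \eqref{eq:bdf}. Its iteration polynomial depends nonlinearly on the data and can be negative or very large on the spectrum. In the experiments of \cite{SS}, CG appears only in the competing algorithms, where it is run to a tolerance of $10^{-8}$. We ask when CG can also be truncated freely.

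The classical theory of incomplete iteration \cite{DDE,BPST} allows CG with extrapolated initial guesses, but it requires a sufficiently strong error reduction in every time step. For a fixed number of minimal residual steps, stability is maintained in \cite{BSV} by adapting the time step. The dynamics of restarted CG without extrapolation is the subject of Forsythe's conjecture \cite{For}, recently resolved in \cite{CST}. With extrapolation, the natural tool is the argument of Alvarez and Attouch \cite{AA} for inertial proximal methods, since CG projects the error orthogonally in the energy norm. That argument stops at $\beta=1/3$.

Our contributions are as follows.
\begin{enumerate}
\item If $\sup_n\beta_n<1/2$, the algorithm converges for arbitrary numbers $s_n\ge1$ of CG steps, under a restriction on $L\delta t$ that does not involve $A$ or $d$ (Theorem \ref{thm:main}).
\item If $\beta_n\equiv\beta\in(1/2,1]$, the algorithm with $s\ge2$ steps diverges on a quadratic problem with $\delta t\|A\|=O(s^2)$ (Theorem \ref{thm:div}). The order $\sqrt{1+\delta t\|A\|}$ of steps that comes from the classical approach (Proposition \ref{prop:many}) is therefore necessary above $1/2$. This applies in particular to the usual linear predictor $\beta=1$.
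\item For a single linear system, restarted CG with any fixed preconditioner converges for all $\beta_n\in[0,1/2]$ (Corollary \ref{cor:lin}), and this range is sharp.
\item For constant $\beta$ and preconditioners that vary with $n$, the sharp range is $\beta\le1/3$ (Theorem \ref{thm:pre}). Thus the first result cannot follow from the projection property alone.
\end{enumerate}
The main new tool is a piecewise quadratic Lyapunov function, built separately in each eigendirection of $A$. We combine it with a Euclidean error identity of Hestenes-Stiefel type \cite{HS} and with the Moreau envelope, whose use as a potential for weakly convex problems we take from \cite{DD}.

Section \ref{sec:prelim} collects the tools. Section \ref{sec:conv} states the algorithm and proves convergence. Section \ref{sec:sharp} gives the divergent examples and treats preconditioning. Section \ref{sec:concl} concludes.

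\section{Preliminary}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_T^2=\ip{Tu}{u}$. As in \cite{SS}, $E$ is assumed throughout to be level-bounded. In particular $\inf E>-\infty$.

\begin{definition}[KL function]
$E$ is a Kurdyka-\L ojasiewicz (KL) function if every critical point $\bar u$ admits $\nu>0$ and a continuous concave $\psi:[0,\nu)\to[0,\infty)$, with $\psi(0)=0$, $\psi\in C^1(0,\nu)$ and $\psi'>0$, such that
\begin{equation}\label{eq:kl}
\psi'(E(u)-E(\bar u))\,\|\nabla E(u)\|\ge1
\end{equation}
for all $u$ near $\bar u$ with $0<E(u)-E(\bar u)<\nu$.
\end{definition}
One pair $(\nu,\psi)$ works in a neighborhood of any compact set of critical points on which $E$ is constant \cite[Lemma 6]{BST}.

We next recall CG \cite{HS,LS}. Let $T$ be symmetric positive definite with condition number $\kappa$, and apply $s\ge1$ steps to a system with matrix $T$, stopping if the solution is reached. Let $Y$ be the initial error, $X$ the final error and $c=Y-X$.
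\begin{itemize}
\item[(C1)] $X$ is the unique vector of the form $p(T)Y$, with $\deg p\le s$ and $p(0)=1$, such that $\ip{X}{T^2q(T)Y}=0$ whenever $\deg q<s$. In particular $\ip{TX}{c}=0$.
\item[(C2)] If $Y\ne0$, one can take $p(\lambda)=\prod_k(1-\lambda/\theta_k)$. The product is nonempty, and the Ritz values $\theta_k$ lie in $(0,\|T\|]$.
\item[(C3)] $\|X\|_T\le2e^{-2s/\sqrt\kappa}\|Y\|_T$ and $\|c\|_T^2\ge\|Y\|_T^2/\kappa$.
\end{itemize}
CG with a symmetric positive definite preconditioner $B$ is CG for $B^{-1/2}TB^{-1/2}$ in the variable $B^{1/2}u$. It satisfies $\ip{TX}{c}=0$ and (C3), where $\kappa$ is now the condition number of that matrix.

\section{Algorithm formulation and convergence analysis}\label{sec:conv}

\subsection{Second-order convex splitting with truncated CG}

\begin{algorithm}\label{alg}
Choose $u^0$, $\delta t>0$, parameters $\beta_n\in[0,1]$ and integers $s_n\ge1$. Set $u^{-1}=u^0$. For $n=0,1,\dots$:
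\begin{enumerate}
\item Form $y^n$ by \eqref{eq:extrap}.
\item Let $u^{n+1}$ be the result of $s_n$ CG steps for \eqref{eq:bdf}, started at $y^n$.
\end{enumerate}
\end{algorithm}

The iterates do not change if we multiply $E$ by $2\delta t/3$ and replace $\delta t$ by $3/2$. All proofs use this normalization. Then $f$ is $\varepsilon$-Lipschitz with $\varepsilon=2L\delta t/3$, the system matrix is $T=I+A$, and $J=T^{-1}$ satisfies $0\prec J\preceq I$. Put
\[
v^n=u^n-u^{n-1},\quad g^n=\nabla E(u^n),\quad \Delta f^n=f(u^n)-f(u^{n-1}),\quad e^n=u^n-\bar u^{n+1}.
\]
The CG errors and the correction in iteration $n$ are
\[
Y^n=e^n+\beta_nv^n,\qquad X^n=e^n+v^{n+1},\qquad c^n=\beta_nv^n-v^{n+1}.
\]
Equation \eqref{eq:bdf} gives
\begin{align}
Te^n&=g^n-\tfrac13v^n+\Delta f^n,\label{eq:e}\\
e^{n+1}&=X^n-\tfrac13J(4v^{n+1}-v^n)+J(2\Delta f^{n+1}-\Delta f^n).\label{eq:enext}
\end{align}
A subscript $i$ denotes a coordinate in a fixed orthonormal eigenbasis of $T$, with eigenvalue $\lambda_i$.

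\subsection{A Lyapunov function}

We first isolate the property of CG that goes beyond orthogonality.

\begin{lemma}\label{lem:cg}
In the setting of (C1), there is $\alpha\ge1/\|T\|$ such that the numbers $R_i=\alpha\lambda_iX_i^2$ satisfy
\begin{equation}\label{eq:hs}
\ip{X}{c}=\sum_iR_i=\alpha\|X\|_T^2 .
\end{equation}
Moreover, $|c_i|/\lambda_i\le\alpha(|X_i|+|c_i|)$, and each triple $(x,c,R)=(X_i,c_i,R_i)$ satisfies
\begin{equation}\label{eq:cost}
R\ge0,\qquad R\ge\frac{x^2c}{x+c}\ \text{ if }xc>0,\qquad R\ge x^2\ \text{ if }xc<0.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $Y\ne0$. Let $\alpha=-p'(0)=\sum_k1/\theta_k$. Then $1-p(\lambda)=\alpha\lambda+\lambda^2q(\lambda)$ with $\deg q<s$. By (C1), $\ip Xc=\alpha\ip{X}{TY}=\alpha\|X\|_T^2$.

If $\lambda_i\ge\min_k\theta_k$, then $\alpha\lambda_i\ge1$, which gives both remaining claims. Otherwise every factor of $p(\lambda_i)$ lies in $(0,1)$, so $0<1-p(\lambda_i)\le\min\{1,\alpha\lambda_i\}$. The claims then follow from $X_i=p(\lambda_i)Y_i$ and $c_i=(1-p(\lambda_i))Y_i$.
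\end{proof}

The threshold $1/2$ enters through a scalar inequality for the function
\[
N(e,v)=\max\{2ev+v^2,\ v^2/3\}.
\]

\begin{lemma}\label{lem:scalar}
Let $e,v,w\in\mathbb R$, $j\in[0,1]$ and $\beta\in[0,1/2]$. Put $x=e+w$ and $c=\beta v-w$, and let $R$ satisfy \eqref{eq:cost}. Then
\begin{multline}\label{eq:scalar}
2\big(e+\tfrac j3v\big)w+(1-j)w^2+N\big(x-\tfrac j3(4w-v),\,w\big)-N(e,v)\\
+4xc-\tfrac{15}4R\ \le\ -\tfrac{1-2\beta}{15}\,v^2 .
\end{multline}
\end{lemma}
\begin{proof}
Write $S=4xc-\frac{15}4R$. We have
\begin{equation}\label{eq:S}
S\le4xc,\qquad S\le2xc+\tfrac25c^2 .
\end{equation}
Only the second bound, for $xc>0$, needs proof. In that case
\[
\frac{x^2c}{x+c}-\frac{5xc-c^2}{9}=\frac{c(2x-c)^2}{9(x+c)}\ge0,
\]
so $\frac{15}4R\ge\frac{18}5R\ge2xc-\frac25c^2$. The left side of \eqref{eq:scalar} is convex in $j$, so it suffices to treat $j=0$ and $j=1$.

\emph{The case $j=0$.} Let $V=e^2+N(e,v)=\max\{(e+v)^2,\,e^2+v^2/3\}$. The left side of \eqref{eq:scalar} equals
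\[
\max\{(2x-e)^2,\ x^2+w^2/3\}+S-V.
\]
A convex combination of the two entries of $V$ gives
\begin{equation}\label{eq:V}
(e+\sigma v)^2\le V-(1-\sigma)(\sigma+\tfrac13)v^2,\qquad0\le\sigma\le1.
\end{equation}
Put $y=x+c=e+\beta v$. For the first entry of the maximum, note that
\[
(2x-e)^2+4xc=e^2+4\beta vx .
\]
If $xc\ge0$, then $x=py$ with $p\in[0,1]$, and the right side equals $(1-p)e^2+p(e+2\beta v)^2$. By \eqref{eq:V} this is at most $V-(1-2\beta)v^2/3$. If $xc<0$, then $R\ge x^2$, and
\[
(2x-e)^2+S\le e^2+4\beta vx-\tfrac{15}4x^2\le e^2+\tfrac4{15}v^2\le V-\tfrac1{15}v^2 .
\]
For the second entry, \eqref{eq:S} and \eqref{eq:V} give
\[
x^2+\tfrac13w^2+S\le y^2-\tfrac35c^2+\tfrac13(\beta v-c)^2\le y^2+\tfrac34\beta^2v^2\le V-\big(\tfrac13-\tfrac3{16}\big)v^2 .
\]

\emph{The case $j=1$.} The left side of \eqref{eq:scalar} is the maximum over $k\in\{1,2\}$ of
\[
k\big(2ew+\tfrac23vw\big)+\tfrac13w^2-N(e,v)+S.
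\]
A convex combination with weight $k\beta\le1$ gives $N(e,v)\ge2k\beta ev+\frac13(1+2k\beta)v^2$. We use the first bound in \eqref{eq:S} for $k=2$ and the second for $k=1$. The terms containing $e$ cancel, and the two expressions are at most
\begin{gather*}
\big(\tfrac43+4\beta\big)vw-\tfrac{11}3w^2-\tfrac13(1+4\beta)v^2,\\
\big(\tfrac23+2\beta\big)vw-\tfrac53w^2+\tfrac25(\beta v-w)^2-\tfrac13(1+2\beta)v^2 .
\end{gather*}
Both are convex in $\beta$. Their maxima over $w$ are $-\frac7{33}v^2$ and $-\frac{14}{57}v^2$ at $\beta=0$, and $-\frac8{33}v^2$ and $-\frac14v^2$ at $\beta=\frac12$. All four are at most $-v^2/15$.
\end{proof}

Since \eqref{eq:hs} involves the Euclidean inner product, we replace $E$ by its Moreau envelope. For $\varepsilon<1$ define
\[
\Phi(u)=\min_z\big\{E(z)+\tfrac12\|z-u\|^2\big\}.
\]
The objective is $(1-\varepsilon)$-strongly convex, so the minimizer $z(u)$ is unique and $(1-\varepsilon)^{-1}$-Lipschitz in $u$. Put $\rho^n=u^n-z(u^n)=\nabla E(z(u^n))$.

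\begin{proposition}\label{prop:lyap}
Let $0<\gamma\le1$, $0\le\beta_n\le(1-\gamma)/2$ and $\varepsilon\le\gamma/2000$. Let $\alpha_n$ be given by Lemma \ref{lem:cg}, and set
\begin{align*}
\cL_n&=2\Phi(u^n)+\sum_iN(e_i^n,v_i^n)+2\varepsilon\|\rho^n\|\|Jv^n\|+\frac\gamma{30}\|v^n\|^2,\\
D_n&=\|v^n\|^2+\|v^{n+1}\|^2+\alpha_n\|X^n\|_T^2 .
\end{align*}
Then $\cL_{n+1}\le\cL_n-\frac\gamma{60}D_n$.
\end{proposition}
\begin{proof}
We drop the index $n$ and write $w=v^{n+1}$ and $z=z(u)$. Let
\[
P=2\ip{e+\tfrac13Jv}{w}+\ip{(I-J)w}{w}.
\]
Apply Lemma \ref{lem:scalar} in each coordinate with $j=1/\lambda_i$, sum, and use \eqref{eq:hs}. The function $N(\cdot,w_i)$ is $2|w_i|$-Lipschitz, which accounts for the last term of \eqref{eq:enext}. We obtain
\begin{multline}\label{eq:one}
P+\sum_i\big[N(e_i^{n+1},w_i)-N(e_i,v_i)\big]\\
\le-\frac\gamma{15}\|v\|^2-\frac\alpha4\|X\|_T^2+2\varepsilon(2\|w\|+\|v\|)\|w\|.
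\end{multline}

Next we compare $P$ with the change in $\Phi$. Let $h=f(u)-f(z)$. Then $\|h\|\le\varepsilon\|\rho\|$ and $T\rho=g-h$, so \eqref{eq:e} gives
\begin{equation}\label{eq:rho}
\rho=e+\tfrac13Jv-Jh-J\Delta f.
\end{equation}
Use the test point $z+Jw$ in the definition of $\Phi(u+w)$. Since $AJ^2+(I-J)^2=I-J$,
\begin{align}
2\Phi(u+w)-2\Phi(u)&\le2\ip\rho w+\ip{(I-J)w}{w}+\varepsilon\|w\|^2\notag\\
&\le P+2\varepsilon\|\rho\|\|Jw\|+2\varepsilon\|v\|\|w\|+\varepsilon\|w\|^2 .\label{eq:two}
\end{align}

It remains to control $\|\rho\|\|Jw\|$ without using $\|A\|$. Put $\sigma=\|w\|+\|v\|/2\ge\|c\|$. From \eqref{eq:rho}, $e=X-w$ and $\varepsilon\le1/6$, we get $\|\rho\|\le\frac65(\|X\|+\sigma)$. Lemma \ref{lem:cg} gives $\|Jc\|\le\min\{\sigma,\alpha(\|X\|+\sigma)\}$. Treating the cases $\|X\|\le\sigma$ and $\|X\|>\sigma$ separately, we find
\[
\|\rho\|\|Jc\|\le\tfrac65\big(2\sigma^2+4\alpha\|X\|^2\big)\le5D_n .
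\]
We also have $\|Jw\|\le\frac12\|Jv\|+\|Jc\|$ and $\|\rho^{n+1}\|\le\|\rho\|+3\|w\|$. Hence
\begin{equation}\label{eq:three}
\|\rho\|\|Jw\|+\|\rho^{n+1}\|\|Jw\|-\|\rho\|\|Jv\|\le10D_n+3\|w\|^2 .
\end{equation}
Add \eqref{eq:one}, \eqref{eq:two} and $2\varepsilon$ times \eqref{eq:three}. This yields
\[
\cL_{n+1}-\cL_n\le-\frac\gamma{30}D_n+\varepsilon\big(20D_n+11\|w\|^2+4\|v\|\|w\|\big)\le-\Big(\frac\gamma{30}-33\varepsilon\Big)D_n,
\]
and $33\varepsilon\le\gamma/60$.
\end{proof}

\subsection{Convergence results}

The following variant of the standard KL argument \cite{BST} needs the KL property only for $E$.

\begin{lemma}\label{lem:kl}
Suppose that numbers $\mathcal E_n\ge\inf E$ and $D_n\ge\|v^{n+1}\|^2$ satisfy, for some $a,C>0$,
\[
\mathcal E_{n+1}\le\mathcal E_n-aD_n,\qquad\|g^n\|^2\le CD_n,\qquad|\mathcal E_n-E(u^n)|\le CD_n .
\]
Then the following statements hold.
\begin{itemize}
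\item[\rm(i)] The sequence $\{u^n\}$ is bounded, $E(u^n)$ converges, and $\nabla E(u^n)\to0$.
\item[\rm(ii)] If $E$ is a KL function, then $\sum_n\|u^{n+1}-u^n\|<\infty$ and $u^n$ converges to a critical point of $E$.
\end{itemize}
\end{lemma}
\begin{proof}
The sequence $\mathcal E_n$ decreases to a limit $\zeta$, and $\sum_nD_n<\infty$. With level-boundedness, this gives (i).

For (ii), put $r_n=\mathcal E_n-\zeta$. If some $r_n$ vanishes, the iterates are eventually constant. Otherwise, for each $n$ either $r_n\le2(E(u^n)-\zeta)$ or $r_n\le2CD_n$. Take $\psi$ uniform near the set of accumulation points, and let $\tilde\psi(r)=2\psi(r/2)+2\sqrt r$. For large $n$ we have $\tilde\psi'(r_n)\ge(2CD_n)^{-1/2}$. This follows from \eqref{eq:kl} and the monotonicity of $\psi'$ in the first case, and is immediate in the second. By concavity,
\[
\tilde\psi(r_n)-\tilde\psi(r_{n+1})\ge a\sqrt{D_n/(2C)} .
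\]
Summation proves (ii).
\end{proof}

\begin{theorem}\label{thm:main}
Let $0\le\beta_n\le\bar\beta<1/2$ and $L\delta t\le(1-2\bar\beta)/1400$. For arbitrary $s_n\ge1$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:stab}
\sum_{n=0}^\infty\|u^{n+1}-u^n\|^2\le\frac{80\,\delta t}{1-2\bar\beta}\big(E(u^0)-\inf E\big).
\end{equation}
They are bounded, and $\nabla E(u^n)\to0$. If $E$ is a KL function, then $\sum_n\|u^{n+1}-u^n\|<\infty$ and $u^n$ converges to a critical point.
\end{theorem}
\begin{proof}
Proposition \ref{prop:lyap} applies with $\gamma=1-2\bar\beta$. We have $\cL_0\le2E(u^0)$ and $\cL_n\ge2\inf E$. Summing and undoing the normalization gives \eqref{eq:stab}.

We now check Lemma \ref{lem:kl} for $\mathcal E_n=\cL_n/2$, with constants that may depend on $A$. Since $\alpha_n\ge1/\|T\|$, we have $\|X^n\|=O(\sqrt{D_n})$. By \eqref{eq:e} and \eqref{eq:rho}, the same bound holds for $e^n$, $g^n$ and $\rho^n$. Finally, convexity of $E+\frac\varepsilon2\|\cdot\|^2$ gives $0\le E(u^n)-\Phi(u^n)\le\|g^n\|^2/(2-2\varepsilon)$. Hence $|\mathcal E_n-E(u^n)|=O(D_n)$.
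\end{proof}

For a single linear system, we can include the endpoint $1/2$ and any fixed preconditioner.

\begin{corollary}\label{cor:lin}
Let $T$ and $B$ be symmetric positive definite, let $Tu^*=b$, and let $\kappa$ be the condition number of $B^{-1/2}TB^{-1/2}$. Set $u^{-1}=u^0$, and obtain $u^{n+1}$ by $s_n\ge1$ steps of $B$-preconditioned CG for $Tu=b$, started at \eqref{eq:extrap}. If $0\le\beta_n\le1/2$, then
\[
\|u^n-u^*\|_B^2\le\Big(1+\frac1{20\kappa}\Big)^{-\lfloor n/2\rfloor}\|u^0-u^*\|_B^2 .
\]
\end{corollary}
\begin{proof}
After a change of variables, $B=I$. Put $e^n=u^n-u^*$ and $V_n=\|e^n\|^2+\sum_iN(e_i^n,v_i^n)$. Here $X^n=e^{n+1}$, so Lemma \ref{lem:cg} and Lemma \ref{lem:scalar} with $j=0$ give
\[
V_{n+1}\le V_n-\frac{\alpha_n}4\|e^{n+1}\|_T^2\le V_n-\frac1{4\kappa}\|e^{n+1}\|^2 .
\]
Since $\|e^n\|^2\le V_n\le5(\|e^n\|^2+\|e^{n-1}\|^2)$, we get $(1+\frac1{20\kappa})V_{n+2}\le V_n$. Finally, $V_0=\|e^0\|^2$.
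\end{proof}

For larger $\beta_n$, convergence can be enforced by a fixed error reduction, in the spirit of \cite{DDE,BPST}. We record the resulting number of steps for comparison with Theorem \ref{thm:div}.

\begin{proposition}\label{prop:many}
If $\beta_n\in[0,1]$, $L\delta t\le1/6$ and $s_n\ge2\sqrt{1+\delta t\|A\|}$, then conclusions (i) and (ii) of Lemma \ref{lem:kl} hold for Algorithm \ref{alg}.
\end{proposition}
\begin{proof}
Write $v=v^n$ and $w=v^{n+1}$. By (C3) and $\ip{TX}c=0$, we have $\|X\|_T\le\frac15\|c\|_T\le\frac15(\|v\|_T+\|w\|_T)$. By \eqref{eq:e}, $g=T(X-w)+v/3-\Delta f$. Since $\varepsilon\le1/9$,
\begin{align*}
E(u^{n+1})-E(u^n)&\le\ip gw+\tfrac12\|w\|_A^2+\tfrac\varepsilon2\|w\|^2\\
&\le-\tfrac15\|w\|_T^2+\tfrac1{10}\|v\|_T^2-\tfrac29\|w\|^2+\tfrac29\|v\|^2 .
\end{align*}
Lemma \ref{lem:kl} applies with $\mathcal E_n=E(u^n)+\frac3{20}\|v\|_T^2+\frac29\|v\|^2$ and $D_n=\|v\|_T^2+\|w\|_T^2$.
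\end{proof}

\section{Divergent examples and preconditioning}\label{sec:sharp}

\subsection{Divergence above one half}

The mechanism is visible in one coordinate. Suppose CG removes an error of size one in some iteration and leaves that coordinate almost untouched in the following ones. Extrapolation then carries the error towards $\beta+\beta^2+\cdots$, which exceeds one when $\beta>1/2$. We show that the other coordinates can make CG repeat this pattern forever.

\begin{theorem}\label{thm:div}
For every $\beta\in(1/2,1]$ there is $C_\beta$ with the following property. For every $s\ge2$ and $\delta t>0$, there are a positive definite $A$ of size $s+1$ with $\delta t\|A\|\le C_\beta s^2$ and a point $u^0$ such that Algorithm \ref{alg}, with $F=0$, $b_0=0$, $\beta_n\equiv\beta$ and $s_n\equiv s$, generates an unbounded sequence. The same holds for the iteration of Corollary \ref{cor:lin}, with $B=I$ and $\kappa\le C_\beta s^2$.
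\end{theorem}
\begin{proof}
We will choose small numbers $\vartheta,j>0$ and then a small $\eta_0\in(0,1)$. These numbers and the constants $C$ depend only on $\beta$.

\emph{Step 1: the matrix and the CG map.} Let
\[
\nu_0=\frac{\eta_0}{s^2},\qquad\nu_i=\sin^2\frac{i\pi}{2s}\ \ (1\le i\le s),\qquad T=\frac1{j\nu_0}\operatorname{diag}(\nu_0,\dots,\nu_s).
\]
Then $A=T-I$ is positive definite and $\|T\|=s^2/(j\eta_0)$. With $j_i=j\nu_0/\nu_i\le j$, the iterates and the CG errors are related by
\begin{equation}\label{eq:coord}
\begin{aligned}
Y_i^n&=\big(1+\beta-\tfrac43j_i\big)u_i^n-\big(\beta-\tfrac13j_i\big)u_i^{n-1},\\
X_i^n&=u_i^{n+1}-\tfrac13j_i(4u_i^n-u_i^{n-1}).
\end{aligned}
\end{equation}
The iteration of Corollary \ref{cor:lin} with $b=0$ is the case where all $j_i$ are replaced by $0$. The argument below uses only $0\le j_i\le j$, so it covers both iterations.

Let $\ell_1,\dots,\ell_s$ be the Lagrange basis for the nodes $\nu_1,\dots,\nu_s$. Taking $q=\ell_i$ (suitably rescaled) in (C1) gives
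\[
\nu_i^2X_iY_i=-\ell_i(\nu_0)\,\nu_0^2X_0Y_0 ,
\]
and $-\ell_i(\nu_0)$ has sign $(-1)^i$. Divide coordinate $i\ge1$ of all vectors by $\nu_0|\ell_i(\nu_0)|^{1/2}/\nu_i$. This preserves \eqref{eq:coord}. The last display and $\ip{TX}{c}=0$ become
\begin{equation}\label{eq:cgmap}
X_iY_i=(-1)^it\quad(0\le i\le s),\qquad Wt=X_0^2+\sum_{i=1}^s\omega_iX_i^2,
\end{equation}
for some $t\in\mathbb R$, where $\omega_i=\nu_0|\ell_i(\nu_0)|/\nu_i$ and $W=1+\sum_i(-1)^i\omega_i$.

If all $Y_i\ne0$, then \eqref{eq:cgmap} has at most one solution $(X,t)$ with $t\ne0$. The CG error is such a solution, because its polynomial cannot vanish at $s+1$ points. It therefore suffices to construct an unbounded sequence with $u^{-1}=u^0$ that satisfies \eqref{eq:coord} and \eqref{eq:cgmap} with $t=t_n\neq0$ for every $n$.

The points $0,\nu_1,\dots,\nu_s$ are the Chebyshev extreme points of $[0,1]$. Their barycentric weights are proportional to $(-1)^i$, halved at both ends \cite{BT}. Hence $|\ell_i(\nu_0)|\le|\ell_i(0)|\le2$. Since $\nu_i\ge i^2/s^2$,
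\begin{equation}\label{eq:weights}
|W-1|\le\sum_i\omega_i\le4\eta_0 .
\end{equation}

\emph{Step 2: coordinate $0$ and the odd coordinates.} Put $x_k=\beta+\dots+\beta^k$ and $x_0=0$. Choose $m\ge4$ with $m\equiv1\pmod3$ and $x_m>1$. Call $n$ a \emph{reset} if $m+1$ divides $n$. Let $\bar p_n=0$ at resets and $\bar p_n=1$ otherwise.

Given numbers $p_n\ge0$ with $|p_n-\bar p_n|\le\vartheta$, define coordinate $0$ and the odd coordinates forward in time by \eqref{eq:coord} and
\[
X_0^n=p_nY_0^n,\qquad t_n=p_n(Y_0^n)^2,\qquad X_i^n=-t_n/Y_i^n\quad(i\text{ odd}).
\]
The initial values are $u_0^{-1}=u_0^0=1$ and $u_i^{-1}=u_i^0=a_*$, with $a_*$ specified below. We claim that for small $\vartheta$ and $j$ these sequences are well defined, that $|u_0^n|$ grows by a factor of at least $(1+x_m)/2$ from each reset to the next, and that
\begin{equation}\label{eq:bounds}
0<|Y_0^l|\le C|Y_0^n|\quad(0\le l\le n+1),\qquad|X_i^n|\le C|Y_0^n|\quad(i\text{ odd}).
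\end{equation}

Each odd coordinate interacts only with coordinate $0$, so we consider one of them. Suppose first that $\vartheta=j=0$. At a reset $n$, scale so that $|u_0^n|=1$, and let $|u_i^n|=a>0$. Both coordinates vanish at time $n+1$. For $0\le k\le m$ we then have $|u_0^{n+1+k}|=x_k$ and $|Y_0^{n+1+k}|=x_{k+1}$. The values $u_i^{n+1+k}$ alternate in sign for $k\ge1$, and their moduli satisfy
\[
a_{-1}=a,\qquad a_0=0,\qquad a_{k+1}=\frac{x_{k+1}^2}{(1+\beta)a_k+\beta a_{k-1}}\quad(0\le k<m).
\]
Moreover $|Y_i^{n+1+k}|=(1+\beta)a_k+\beta a_{k-1}>0$ for $0\le k\le m$.

As $a\to\infty$, the orders of magnitude of $a_1,a_2,a_3,\dots$ repeat the pattern $(a^{-1},a,a^{-1})$. As $a\to0$, they repeat $(a^{-1},a,a)$. Thus $a_m$ is of order $a^{-1}$ in both limits, and the return map $G(a)=a_m/x_m$ has a fixed point $a_*>0$. The numbers $d_k=d\log a_k/d\log a$ satisfy $d_1=-1$ and $d_2=1$. For $k\ge2$, $-d_{k+1}$ is a strict convex combination of $d_k$ and $d_{k-1}$. Hence $|d_m|<1$, and $G$ maps $[a_*/2,2a_*]$ into its interior.

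By continuity and compactness, there is $\delta_0>0$ with the following property. Suppose that $a\in[a_*/2,2a_*]$, and that $\vartheta$, $j$ and the scaled values of $|u_0^{n+1}|$ and $|u_i^{n+1}|$ are at most $\delta_0$. Then the ratio $a$ at the next reset lies in the same interval, the growth factor is at least $(1+x_m)/2$, and the scaled values of $|Y_0|$ and $|Y_i|$ at times $n+1,\dots,n+m+1$ lie between two positive constants. The next reset therefore produces scaled values of size at most $C(\vartheta+j)$, and so does the initial reset $n=0$. We choose $\vartheta,j\le\min\{\delta_0,1/16\}$ with $C(\vartheta+j)\le\delta_0$. The claim follows by induction.

\emph{Step 3: the even coordinates.} For even $i\ge2$ we prescribe $Y_i^n=\xi_i^n|Y_0^n|$ with $\xi_i^n\in[0,4]$. Solving the first equation of \eqref{eq:coord} gives $u_i^{-1}=u_i^0=Y_i^0/(1-j_i)$ and, for $n\ge1$,
\[
u_i^n=r_iu_i^{n-1}+\frac{Y_i^n}{1+\beta-\frac43j_i},\qquad r_i=\frac{\beta-\frac13j_i}{1+\beta-\frac43j_i}\in\Big[\frac13,\frac23\Big].
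\]
The second equation then defines
\begin{equation}\label{eq:even}
X_i^n=\frac{Y_i^{n+1}}{1+\beta-\frac43j_i}+\big(r_i-\tfrac43j_i\big)u_i^n+\tfrac13j_iu_i^{n-1}.
\end{equation}
Thus $X_i^n=h_i^nY_i^n+S_i^n$, where $h_i^n\ge1/8$ is a fixed coefficient and $S_i^n$ is a nonnegative combination of the $Y_i^l$ with $l\le n+1$ and $l\ne n$. By \eqref{eq:bounds} and $r_i\le2/3$, we again have $|X_i^n|\le C|Y_0^n|$.

\emph{Step 4: a fixed point.} The admissible families $(p_n,\xi_i^n)$ form a countable product of compact intervals. We define a self-map of this product. Let
\[
Q_n=\sum_{i=1}^s\omega_i(X_i^n)^2/(Y_0^n)^2\in[0,C\eta_0].
\]
The new value of $p_n$ is a root of $p(W-p)=Q_n$: the smaller root at resets, and the larger one otherwise. By \eqref{eq:weights}, it is nonnegative and within $\vartheta$ of $\bar p_n$ when $\eta_0$ is small. The new value of $\xi_i^n$ is $Y/|Y_0^n|$, where $Y$ is the nonnegative root of $Y(h_i^nY+S_i^n)=t_n$. It is at most $\sqrt{8p_n}\le4$.

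Each new value depends continuously on finitely many old ones. By the Schauder-Tychonoff theorem, the map has a fixed point. At a fixed point, \eqref{eq:cgmap} holds for every $n$. If $n$ is not a reset, then $t_n>0$, and hence $Y_2^n>0$. If $n$ is a reset, then $Y_2^{n+1}>0$, so $X_2^n>0$ by \eqref{eq:even}. This gives $Q_n>0$ and again $t_n>0$. By Step 1 the sequence is generated by the algorithm, and by Step 2 it is unbounded.
\end{proof}

\begin{remark}
For a second-order elliptic operator on a mesh of width $h$, we have $\|A\|\sim h^{-2}$. With $\beta>1/2$, a guarantee based only on $\|A\|$ therefore requires of order $\sqrt{\delta t}/h$ CG steps per iteration. With $\beta<1/2$, one step gives the mesh-independent bound \eqref{eq:stab}. This is a statement about stability and convergence to equilibrium. It does not assert second-order accuracy in time for the truncated scheme.
\end{remark}

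\subsection{Varying preconditioners}

We now allow the CG steps of iteration $n$ to use a symmetric positive definite preconditioner $B_n$, with the condition numbers of $B_n^{-1/2}TB_n^{-1/2}$ bounded in $n$. The value $1/3$ of \cite{AA}, which is also the constant choice suggested in \cite{SS}, turns out to be the exact limit.

\begin{theorem}\label{thm:pre}
Let $\beta_n\equiv\beta$ in the preconditioned version of Algorithm \ref{alg}.
\begin{itemize}
\item[\rm(i)] If $\beta\le1/3$ and $L\delta t\le1/10$, then both conclusions of Lemma \ref{lem:kl} hold for all such $B_n$ and all $s_n\ge1$.
\item[\rm(ii)] If $\beta>1/3$, then for every $\delta t>0$ there are a strongly convex quadratic problem in $\mathbb R^2$ with $F=0$ and such preconditioners $B_n$ for which the iterates with $s_n\equiv1$ are unbounded.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Put $\theta=\beta/(1-\beta)$, $q=(1-\theta)/2$ and $z^n=u^n+\theta v^n$. Write $v=v^n$ and $w=v^{n+1}$, so that $z^{n+1}-z^n=-c/(1-\beta)$. The vector $\nabla E(z^n)$ differs from $g+\theta Av$ by at most $\theta\varepsilon\|v\|$ in norm. By \eqref{eq:e} and $\ip{TX}c=0$, we have $-\ip gc=\ip{Tw-v/3+\Delta f}{c}$. Expanding $E$ at $z^n$ gives
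\begin{multline*}
(1-\beta)\big(E(z^{n+1})-E(z^n)\big)\le\ip{w-\tfrac13v}{c}\\
+\Big[\ip{A(w-\theta v)}{c}+\frac{\|c\|_A^2}{2(1-\beta)}\Big]+2\varepsilon(\|v\|^2+\|w\|^2).
\end{multline*}
Insert $c=\beta v-w$. The first term is at most $\frac13\|v\|^2-\frac23\|w\|^2$. The bracket equals
\[
-q\|w\|_A^2+\beta\ip{Av}{w}-\tfrac12\theta\beta\|v\|_A^2\le\beta q\big(\|v\|_A^2-\|w\|_A^2\big)-\tfrac12(1-3\beta)\|w\|_A^2 .
\]
Since $\varepsilon\le1/15$, the sequence
\[
\mathcal E_n=E(z^n)+\frac{\beta q\|v^n\|_A^2+\frac12\|v^n\|^2}{1-\beta}
\]
decreases by at least $D_n/30$, where $D_n=\|v\|^2+\|w\|^2$. By (C3), $\|X\|_T\le\|Y\|_T\le C\|c\|_T$. Hence $\|g\|^2=O(D_n)$ and $|\mathcal E_n-E(u^n)|=O(D_n)$, and Lemma \ref{lem:kl} applies.

(ii) Identify $\mathbb R^2$ with $\mathbb C$, and take $b_0=0$ and $T=I/j$ with $0<j<1$. Let $\mu\ne1$ satisfy $\operatorname{Re}(1/\mu)=1$. For $Y\ne0$, the vector $(1-\mu)Y$ is orthogonal to $\mu Y$ and makes a fixed acute angle with $Y$. Some rotated copy $B_n$ of a fixed positive definite matrix therefore maps $(1-\mu)Y^n$ to $Y^n$. With this preconditioner, one CG step gives $X^n=\mu Y^n$. The iterates then obey a linear recursion with characteristic equation
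\begin{equation}\label{eq:char}
z^2=\mu\big((1+\beta)z-\beta\big)+\tfrac13j(1-\mu)(4z-1).
\end{equation}

Let $\chi(z)=((1+\beta)z-\beta)/z^2$. For small $\phi>0$,
\[
\operatorname{Re}\chi(e^{\mathrm i\phi})=1+\tfrac12(3\beta-1)\phi^2+O(\phi^4)>1,
\]
while $\chi$ vanishes at infinity. So $\operatorname{Re}\chi(z_0)=1$ for some nonreal $z_0$ with $|z_0|>1$. Take $\mu=1/\chi(z_0)$. Then $\mu\ne1$, because $\chi=1$ only at $1$ and $\beta$. For small $j$, equation \eqref{eq:char} has a root of modulus greater than one. Since $z=1$ is not a root, every initial value $u^{-1}=u^0\ne0$ excites this root.
\end{proof}

\section{Conclusion}\label{sec:concl}

Second-order convex splitting with extrapolation can use truncated CG without error control when the extrapolation parameters stay below $1/2$. Above $1/2$, the number of CG steps must grow like the square root of the condition number in the worst case. When the preconditioner may vary, the threshold is $1/3$.

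We have not optimized the step size constant in Theorem \ref{thm:main}, and three cases remain open. The first is the endpoint $\beta=1/2$ for nonlinear $f$. The second is whether the special choice $s_n\equiv1$ tolerates $\beta>1/2$, since Theorem \ref{thm:div} needs $s\ge2$. The third is the threshold for \eqref{eq:problem} with an arbitrary fixed preconditioner, which lies in $[1/3,1/2]$ by Theorems \ref{thm:div} and \ref{thm:pre}.

\end{document}
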